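\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Last-Iterate Convergence of Optimistic Primal--Dual for Safe LLM Alignment: A Short Proof with a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

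\begin{document}
\maketitle

\begin{abstract}
Safe Reinforcement Learning from Human Feedback (RLHF) leads to a saddle-point problem that is regularized in the policy and linear in the multipliers. Li, Ju and Shroff state that the last iterate of their optimistic primal--dual (OPD) method converges linearly, at a rate determined by the KL coefficient, the reward bound and the number of constraints. We show that this rate is false, already for one prompt and two responses, so their theorem cannot be proved as printed. We then give a short, self-contained proof of linear last-iterate convergence with the same assumptions, algorithm, step sizes and error measure. The bound changes in two places: the contraction factor depends on a condition number of the constraints, and one numerical constant is corrected. Both changes are necessary, and the dependence on the condition number has the optimal order. The proof recovers the error of the multiplier from two consecutive policies. It needs neither a rank condition nor a unique optimal multiplier.
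\end{abstract}

\section{Introduction}

A large language model (LLM) should be helpful while respecting safety requirements. Constrained RLHF expresses this as the maximization of a KL-regularized reward subject to lower bounds on other expected rewards \citep{dai,huang}. Primal--dual methods are a natural way to solve the problem. Since training delivers a single policy, one wants a guarantee for their last iterate.

\citet{li} study an optimistic primal--dual (OPD) method for this purpose. Their main result, Theorem~3.4, asserts linear convergence of the policy and the multipliers in distribution space. The KL regularizer makes the policy error contract, so the difficulty lies with the multipliers. For these, their proof relies on an inequality that does not hold (Remark~\ref{rem:gap}), and we know of no other proof. This leaves a question:
\textit{Does OPD converge linearly under the original assumptions alone, and is there a simple reason for it?}

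Our answer has two parts. First, we prove linear convergence under exactly those assumptions, for a range of step sizes that contains the original choice (Theorem~\ref{thm:main}). Second, we show that the printed rate is false, and that the changes we make to the bound cannot be avoided (Proposition~\ref{prop:toy}). Thus what we prove is a corrected theorem, and the printed one is refuted.

The proof has three steps. We derive the standard descent inequality of optimistic methods for both players at once, with no auxiliary constants to tune. We then read the policy update backwards: if two consecutive policies are nearly optimal, the multiplier used between them is nearly optimal in every direction that affects the policy. Hoffman's bound for linear inequalities, whose short proof we include, handles the other directions. Finally, these two facts show that each iteration removes a fixed fraction of the potential. Appendix~\ref{app:related} gives the origin of the standard ingredients.

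\section{Preliminaries on Constrained RLHF}

\subsection{Constrained RLHF Problem}

Prompts $x\in\mathcal X$ are drawn from a distribution $\mathcal D$. A policy $\pi$ assigns to each prompt a distribution on a finite response set $\mathcal Y$. Policies that agree for almost every prompt are identified. The rewards $R_k$, $k\in\mathcal S$, are combined into an objective $f=\sum_{k\in\mathcal S}w_kR_k$, where $w$ is a probability vector. The constrained rewards form a vector $r=(R_j)_{j\in\mathcal H}$. We write $\|\cdot\|$ for the Euclidean norm and put
\[
K(\pi,\pi')=\E_{x}\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi'(\cdot|x)\big),\qquad
\|\pi-\pi'\|_1=\E_x\sum_y|\pi(y|x)-\pi'(y|x)|.
\]
Given a reference policy $\piref$ and $\beta>0$, the problem is to maximize $J(\pi)$ subject to $g(\pi)\ge0$, where
\[
J(\pi)=\E_{x,\,y\sim\pi(\cdot|x)}[f(x,y)]-\beta K(\pi,\piref),\qquad
g(\pi)=\E_{x,\,y\sim\pi(\cdot|x)}[r(x,y)].
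\]

\subsection{Lagrangian Method}

For $\lambda\ge0$, let $\Lag(\pi,\lambda)=J(\pi)+\ip{\lambda}{g(\pi)}$ and $S_\lambda=f+\ip{\lambda}{r}$. Define the Gibbs policy $\pi^\lambda\propto\piref\,e^{S_\lambda/\beta}$. Then
\[
\Lag(\pi,\lambda)=\psi(\lambda)-\beta K(\pi,\pi^\lambda),\qquad
\psi(\lambda)=\beta\,\E_x\log\sum_y\piref(y|x)e^{S_\lambda(x,y)/\beta}.
\]
Hence $(\pi,\lambda)$ is a saddle point of $\min_{\lambda\ge0}\max_\pi\Lag$ if and only if
\begin{equation}\label{eq:kkt}
\pi=\pi^\lambda,\qquad \lambda\ge0,\qquad g(\pi)\ge0,\qquad \ip{\lambda}{g(\pi)}=0.
\end{equation}

\section{Optimistic Primal--Dual Method}

\subsection{OPD in Distribution Space}

Fix $\eta_\theta,\eta_\lambda>0$. For $z'=(\pi',\lambda')$ and $\hat z=(\hat\pi,\hat\lambda)$, let $P(\hat z;z')=(\pi^+,\lambda^+)$, where
\[
\pi^+=\argmax_\pi\big\{\Lag(\pi,\lambda')-\eta_\theta K(\pi,\hat\pi)\big\},\qquad
\lambda^+=\argmin_{\lambda\ge0}\big\{\ip{\lambda}{g(\pi')}+\eta_\lambda\|\lambda-\hat\lambda\|^2\big\}.
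\]
OPD \citep[Algorithm~2]{li} generates predictions $z_t=(\pi_t,\lambda_t)$ and iterates $\hat z_t=(\hat\pi_t,\hat\lambda_t)$ by
\begin{equation}\label{eq:opd}
z_t=P(\hat z_t;z_{t-1}),\qquad \hat z_{t+1}=P(\hat z_t;z_t),\qquad t=0,1,2,\dots
\end{equation}
It starts from $\hat\pi_0=\piref$ and any $\hat\lambda_0\ge0$. We take $z_{-1}=\hat z_0$. All our proofs also apply if one instead sets $z_0=\hat z_0$.

The following assumptions are those of \citet{li}.

\begin{assumption}[Slater's condition]\label{as:slater}
Some policy $\bar\pi$ has $g_j(\bar\pi)\ge\xi>0$ for every $j\in\mathcal H$.
\end{assumption}

\begin{assumption}[Bounded rewards]\label{as:bounded}
Every reward satisfies $|R_k(x,y)|\le R_{\max}$, where $R_{\max}>0$.
\end{assumption}

\begin{assumption}[Full support]\label{as:support}
We have $\piref(y|x)\ge p_{\min}>0$ for all $x,y$.
\end{assumption}

A saddle point then exists. Indeed, $\psi(\lambda)\ge J(\bar\pi)+\xi\sum_j\lambda_j$ on the nonnegative orthant, so $\psi$ attains its minimum there. Since $\nabla\psi(\lambda)=g(\pi^\lambda)$, the optimality conditions at a minimizer are \eqref{eq:kkt}. Saddle points are interchangeable and $\pi^\lambda$ is the only maximizer of $\Lag(\cdot,\lambda)$. Therefore the saddle points form a set $\{\pi^\star\}\times\Lambda^\star$.

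Put $B=\sqrt{|\mathcal H|}\,R_{\max}$. For a saddle point $z^\star=(\pi^\star,\lambda^\star)$, the error and the initial constant used by \citet{li} are
\begin{align*}
\Err_t&=K(\pi^\star,\hat\pi_t)+\|\lambda^\star-\hat\lambda_t\|^2,\\
\Phi_1&=(3B+\beta)K(\pi^\star,\hat\pi_1)+(2B+\beta)K(\hat\pi_1,\pi_0)
+\tfrac72B\|\lambda^\star-\hat\lambda_1\|^2+\tfrac{11}{6}B\|\hat\lambda_1-\lambda_0\|^2.
\end{align*}
Their Theorem~3.4 asserts that for suitable step sizes, and specifically for $\eta_\theta=\eta_\lambda=3B$,
\begin{equation}\label{eq:printed}
\Err_t\le\rho_0^{\,t-1}\frac{\Phi_1}{\min\big(\eta_\theta+\beta,\ \frac74\eta_\lambda-\frac34B\big)},\qquad
\rho_0=\max\Big(\frac{3B}{3B+\beta},\ \frac{B}{2B+\beta},\ \frac{50}{63}\Big).
\end{equation}
Section~\ref{sec:toy} refutes \eqref{eq:printed}. To state the corrected result, define
\[
D(z,z')=\eta_\theta K(\pi,\pi')+\eta_\lambda\|\lambda-\lambda'\|^2
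\qquad\text{for } z=(\pi,\lambda),\ z'=(\pi',\lambda').
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:slater}--\ref{as:support} hold and let $\eta_\theta\eta_\lambda\ge8B^2$. Then $\hat\lambda_t$ converges to some $\lambda^\star\in\Lambda^\star$. For this $\lambda^\star$ and all $t\ge1$,
\begin{equation}\label{eq:main}
\Err_t\le\rho^{t-1}\,\frac{D(z^\star,\hat z_1)+\frac14D(\hat z_1,z_0)}{\min(\eta_\theta,\eta_\lambda)},
\end{equation}
where $\rho\in(0,1)$ is given in \eqref{eq:rho}. In particular, for $\eta_\theta=\eta_\lambda=3B$,
\begin{equation}\label{eq:special}
\Err_t\le\rho^{t-1}\,\frac{\Phi_1}{\min\big(3B+\beta,\ \frac72B\big)}.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}. The convergence is geometric from the first iteration. Constraints may be inactive, redundant, or active with a zero multiplier. The factor $\rho$ depends on $\beta$, the step sizes, the initial error and a condition number $\kappa$ defined in Lemma~\ref{lem:hoffman}. With the other quantities fixed, $(1-\rho)^{-1}=O(1+\kappa^2)$.

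\begin{remark}[The gap in the original argument]\label{rem:gap}
Lemma~B.4 of \citet{li} claims that, for all $\delta,\theta>0$,
\[
\|\mathbf a+\mathbf b+\mathbf c\|^2\ge(1-\delta)\|\mathbf a\|^2+(1-\tfrac1\delta)(1-\theta)\|\mathbf b\|^2+(1-\tfrac1\delta)(1-\tfrac1\theta)\|\mathbf c\|^2.
\]
It is applied with $\delta=\theta=\frac34$ to make the dual error contract. For these values, $\mathbf b=0$ and $\mathbf c=-\mathbf a$ give $0\ge\frac{13}{36}\|\mathbf a\|^2$. The derivation multiplies an inequality by $1-1/\delta$, which is negative here.
\end{remark}

\subsection{A Toy RLHF Example Showing That the Corrections Are Necessary}\label{sec:toy}

Take one prompt, $\mathcal Y=\{-1,1\}$, a uniform $\piref$ and one constraint. For $\varepsilon\in(0,1]$, let
\[
f(y)=1-\varepsilon-\varepsilon y,\qquad r(y)=\varepsilon y,\qquad \hat\lambda_0=0.
\]
The assumptions hold with $B=R_{\max}=1$, $p_{\min}=\frac12$ and $\xi=\varepsilon$. By \eqref{eq:kkt}, the only saddle point is $\pi^\star=\piref$, $\lambda^\star=1$. Appendix~\ref{app:toy} proves the following lower bounds.

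\begin{proposition}\label{prop:toy}
In this example, put $a=\varepsilon^2/(2\beta\eta_\lambda)$ and $b=\beta/(\eta_\theta+\beta)$.
\begin{enumerate}
\item[(i)] If $a\le b/4$, then $c=b(1-4a)\varepsilon/\beta$ is positive, and for all $t\ge0$,
\[
|\lambda^\star-\hat\lambda_t|\ge(1-2a)^t,\qquad
K(\pi^\star,\hat\pi_{t+1})\ge\log\cosh\big(c(1-2a)^t\big).
\]
\item[(ii)] If $\beta=1$ and $\varepsilon=\frac1{20}$, then $\Err_t\ge\log\cosh(0.96^t/20)$ for all $t\ge0$, all $\eta_\theta>0$ and all $\eta_\lambda>\frac37$.
\end{enumerate}
\end{proposition}

\paragraph{The printed rate fails.}
Take $\beta=1$, $\varepsilon=\frac12$ and the prescribed $\eta_\theta=\eta_\lambda=3$. Then $a=\frac1{24}$ and $b=\frac14$. Part (i) gives
\[
\Err_t\ge\Big(\frac{121}{144}\Big)^t,\qquad\text{whereas}\qquad \rho_0=\frac{50}{63}<\frac{121}{144}.
\]
So \eqref{eq:printed} fails for large $t$, and would fail with any finite prefactor. Since $\log\cosh u\sim u^2/2$ as $u\to0$, the policy error alone also violates it.

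Other step sizes do not rescue \eqref{eq:printed}. Its denominator is positive only for $\eta_\lambda>\frac37$. For all such choices, part (ii) contradicts it, because $0.96^2>\frac{50}{63}$.

\paragraph{The dependence on $\kappa$ has the optimal order.}
Fix $\beta$ and the step sizes, and let $\varepsilon\to0$. Here one can take $\kappa=1/\varepsilon$ (Remark~\ref{rem:kappa}) and the initial error stays bounded. Thus \eqref{eq:rho} gives $1-\rho=\Theta(\varepsilon^2)$. By part (i), every valid contraction factor satisfies $1-\rho\le4a=O(\varepsilon^2)$.

\paragraph{The denominator must be corrected.}
For $\eta_\theta=\eta_\lambda=3B$, the denominator in \eqref{eq:printed} is $\min(3B+\beta,\frac92B)$. It agrees with that of \eqref{eq:special} when $\beta\le B/2$. When $\beta>B/2$, it makes the bound false at $t=1$, whatever the rate. Indeed, in the example $\Err_1\to1$ and $\Phi_1\to\frac72$ as $\varepsilon\to0$, while that denominator exceeds $\frac72$.

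\section{Conclusion}

In distribution space, OPD converges linearly in the last iterate under Slater's condition, bounded rewards and full support. The rate must reflect how strongly the multipliers act on the policy, which the rate printed by \citet{li} does not. Their Corollary~3.10 on parameterized policies also uses the inequality in Remark~\ref{rem:gap}. We have not attempted to repair that corollary.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Optimistic Methods}
The scheme \eqref{eq:opd} is a mirror version of the method of \citet{popov}. The descent inequality in Section~\ref{sec:descent} is the usual one for such methods; see \citet{rs} and \citet[Lemma~1]{wei}. The valid part of the proof of \citet{li} derives a version of it, treating the two players separately. The form of our potential, and the plan of bounding it by its own decrease, follow \citet{wei}. Their entropic result concerns matrix games with a unique equilibrium and is proved in two stages. For constrained MDPs, \citet{reload} prove last-iterate convergence of optimistic updates, and \citet{ding} obtain a problem-dependent linear rate with Euclidean policy steps.

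\paragraph{Error Bounds}
Lemma~\ref{lem:hoffman} is an instance of the bound of \citet{hoffman}, with a standard proof. Deriving linear rates from such bounds is classical \citep{luotseng,tseng}. The limit argument in Section~\ref{sec:combine} is the usual one for Fej\'er monotone sequences \citep[Chapter~5]{bc}. \citet{guillou} combine Hoffman bounds with entropic Mirror-Prox for mean-field games. \citet{duhu} show that a full-rank coupling can compensate for missing curvature in one variable. \citet{melcher} assume quadratic growth in both variables, which fails in Section~\ref{sec:toy} because $\Lag(\pi^\star,\cdot)$ is constant there. The step specific to the present proof is Section~\ref{sec:dual}.

\paragraph{Constrained Alignment and Constrained RL}
\citet{huang} prove that the dual function of constrained alignment is locally strongly convex when the constraint rewards have a positive definite covariance. The same matrix appears in Remark~\ref{rem:kappa}, although Theorem~\ref{thm:main} allows it to be singular. \citet{lu} obtain last-iterate guarantees for a primal--dual method in constrained MDPs by also regularizing the multipliers, which OPD does not do.

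\section{Useful Lemmas}\label{app:lemmas}

We have $\|r(x,y)\|\le B$. Together with Pinsker's and Jensen's inequalities, this gives
\begin{equation}\label{eq:pinsker}
\|g(\pi)-g(\pi')\|\le B\|\pi-\pi'\|_1,\qquad \|\pi-\pi'\|_1\le\sqrt{2K(\pi,\pi')}.
\end{equation}
Write $g^\star=g(\pi^\star)\ge0$ and $G(z,z')=\Lag(\pi',\lambda)-\Lag(\pi,\lambda')$. The symbol $c(x)$ stands for any term that does not depend on $y$.

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $\log\hat\pi$ be bounded and let $z^+=P(\hat z;z')$. Then
\begin{equation}\label{eq:closed}
(\eta_\theta+\beta)\log\pi^+=\eta_\theta\log\hat\pi+\beta\log\piref+S_{\lambda'}+c(x),
\end{equation}
and for every $z=(\pi,\lambda)$ with $\lambda\ge0$,
\[
D(z,z^+)+\beta K(\pi,\pi^+)\le G(z,z')+D(z,\hat z)-G(z^+,z')-D(z^+,\hat z).
\]
\end{lemma}

\begin{proof}
Up to a term independent of $z$, the quantity $G(z,z')+D(z,\hat z)$ equals
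\[
\big[\eta_\theta K(\pi,\hat\pi)-\Lag(\pi,\lambda')\big]+\big[\ip{\lambda}{g(\pi')}+\eta_\lambda\|\lambda-\hat\lambda\|^2\big].
\]
Expanding the logarithms, the first bracket is $(\eta_\theta+\beta)K(\pi,\pi^+)$ plus a constant, with $\pi^+$ given by \eqref{eq:closed}. The second bracket is $2\eta_\lambda$-strongly convex, so it exceeds its minimum over the orthant by at least $\eta_\lambda\|\lambda-\lambda^+\|^2$.
\end{proof}

By \eqref{eq:closed} and induction, each policy produced by OPD has a bounded logarithm. All divergences below are therefore finite.

For the next lemma, draw $x\sim\mathcal D$ and then $y,y'$ independently from $\pi^\star(\cdot|x)$. Define the seminorm
\[
N(v)=\E\,\big|\ip{v}{r(x,y)-r(x,y')}\big|,\qquad v\in\mathbb R^{\mathcal H}.
\]

\begin{lemma}[Hoffman bound]\label{lem:hoffman}
The set $\Lambda^\star$ is a polyhedron. There is $\kappa<\infty$ such that, for all $\lambda\ge0$ and $\mu\in\Lambda^\star$,
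\[
\dist(\lambda,\Lambda^\star)\le\kappa\big(\ip{\lambda}{g^\star}+N(\lambda-\mu)\big).
\]
\end{lemma}

\begin{proof}
Let $U$ be the subspace on which $N$ vanishes. Since $\pi^\star=\pi^\mu$ has full support, $\pi^\lambda=\pi^\star$ holds exactly when $\lambda-\mu\in U$. By \eqref{eq:kkt},
\[
\Lambda^\star=\{\lambda:\ \lambda\ge0,\ \ip{\lambda}{g^\star}\le0,\ \lambda-\mu\in U\}.
\]
In particular, $N(\lambda-\mu)$ does not depend on the choice of $\mu$. Using a basis of $U^\perp$, write this description as finitely many inequalities $\ip{v_i}{\lambda}\le\gamma_i$. As $N$ is a norm on $U^\perp$, a point $\lambda\ge0$ violates each of them by at most a constant times $\ip{\lambda}{g^\star}+N(\lambda-\mu)$.

Let $p$ be the projection of $\lambda$ onto $\Lambda^\star$. Then $\lambda-p=\sum_{i\in I}c_iv_i$ with $c_i\ge0$, where the inequalities in $I$ are tight at $p$. By Carath\'eodory's theorem for cones, we may take these $v_i$ linearly independent. There are finitely many such sets $I$, so $\sum_ic_i\le C\|\lambda-p\|$ with $C$ independent of $\lambda$. Hence
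\[
\|\lambda-p\|^2=\sum_{i\in I}c_i\big(\ip{v_i}{\lambda}-\gamma_i\big)
\le C\|\lambda-p\|\max_i\big(\ip{v_i}{\lambda}-\gamma_i\big)_+ ,
\]
which proves the claim.
\end{proof}

\begin{remark}[Size of $\kappa$]\label{rem:kappa}
Suppose that $\E_x\mathrm{Cov}_{y\sim\pi^\star(\cdot|x)}[r(x,y)]\succeq\sigma^2I$ with $\sigma>0$. The variable $\ip{v}{r(x,y)-r(x,y')}$ is bounded by $2B\|v\|$ and has second moment at least $2\sigma^2\|v\|^2$. So $N(v)\ge\sigma^2\|v\|/B$, and $\kappa=B/\sigma^2$ is admissible. In Section~\ref{sec:toy}, $g^\star=0$ and $N(v)=\varepsilon|v|$, so the best constant is $\kappa=1/\varepsilon$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $t\ge1$ and $\mu\in\Lambda^\star$, put
\begin{gather*}
k_t=K(\pi^\star,\hat\pi_t),\qquad m_t=D(\hat z_t,z_{t-1}),\qquad n_t=D(z_t,\hat z_t),\\
V_t(\mu)=\eta_\theta k_t+\eta_\lambda\|\mu-\hat\lambda_t\|^2+\tfrac14m_t,\qquad
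\delta_t=\ip{\lambda_t}{g^\star}+\beta k_{t+1}+\tfrac14(m_{t+1}+n_t).
\end{gather*}
Every term is nonnegative. We show that the potential $V_t$ decreases by at least $\delta_t$, and that $\delta_t$ is at least a fixed fraction of what remains.

\subsection{Decrease of the potential}\label{sec:descent}

Let $z=(\pi^\star,\mu)$. Apply Lemma~\ref{lem:three} to the two updates in \eqref{eq:opd}, dropping the $\beta$ term the second time:
\begin{align*}
D(z,\hat z_{t+1})+\beta k_{t+1}&\le G(z,z_t)+D(z,\hat z_t)-G(\hat z_{t+1},z_t)-D(\hat z_{t+1},\hat z_t),\\
m_{t+1}&\le G(\hat z_{t+1},z_{t-1})+D(\hat z_{t+1},\hat z_t)-G(z_t,z_{t-1})-n_t.
\end{align*}
Since $z$ is a saddle point, $G(z,z_t)\le\Lag(\pi^\star,\mu)-\Lag(\pi^\star,\lambda_t)=-\ip{\lambda_t}{g^\star}$. In the sum of the other three $G$ terms, $J$ cancels and leaves
\[
X=\ip{\lambda_t-\lambda_{t-1}}{g(\hat\pi_{t+1})-g(\pi_t)}-\ip{\hat\lambda_{t+1}-\lambda_t}{g(\pi_t)-g(\pi_{t-1})}.
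\]
By \eqref{eq:pinsker}, the map $\phi(\pi,\lambda)=\big(\sqrt{\eta_\theta/2}\;g(\pi)/B,\ \sqrt{\eta_\lambda}\,\lambda\big)$ satisfies $\|\phi(z')-\phi(z'')\|^2\le D(z',z'')$. The Cauchy--Schwarz and triangle inequalities, with $\eta_\theta\eta_\lambda\ge8B^2$, give
\begin{align*}
X&\le\frac{\sqrt2\,B}{\sqrt{\eta_\theta\eta_\lambda}}\,\|\phi(\hat z_{t+1})-\phi(z_t)\|\,\|\phi(z_t)-\phi(z_{t-1})\|\\
&\le\tfrac12\sqrt{m_{t+1}}\,\big(\sqrt{n_t}+\sqrt{m_t}\big)\le\tfrac12m_{t+1}+\tfrac14n_t+\tfrac14m_t.
\end{align*}
Adding the two three-point inequalities now yields
\begin{equation}\label{eq:descent}
V_{t+1}(\mu)+\delta_t\le V_t(\mu)\qquad\text{for every }\mu\in\Lambda^\star.
\end{equation}
Let $d_t=\dist(\hat\lambda_t,\Lambda^\star)$ and
\[
W_t=\min_{\mu\in\Lambda^\star}V_t(\mu)=\eta_\theta k_t+\eta_\lambda d_t^2+\tfrac14m_t.
\]
Minimizing \eqref{eq:descent} over $\mu$ gives $W_{t+1}+\delta_t\le W_t$. Thus $W_t\le W_1$ and $\sum_t\delta_t\le W_1$.

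\subsection{Upper bound of the dual error}\label{sec:dual}

Let $\mu$ be the point of $\Lambda^\star$ nearest to $\lambda_t$, and let $e_t=\|\lambda_t-\mu\|$. First,
\[
\eta_\lambda e_t^2\le2\eta_\lambda d_{t+1}^2+2m_{t+1}\le8W_1,
\qquad\text{so}\qquad
2Be_t\le2\sqrt{\eta_\theta W_1}\le\eta_\theta+W_1.
\]
Put $\ell_t=\log(\hat\pi_t/\pi^\star)$. Take \eqref{eq:closed} for $\hat\pi_{t+1}$ and subtract $\beta\log\pi^\star=\beta\log\piref+S_\mu+c(x)$. This gives the key identity
\begin{equation}\label{eq:key}
\ip{\lambda_t-\mu}{r(x,y)}=(\eta_\theta+\beta)\,\ell_{t+1}(x,y)-\eta_\theta\,\ell_t(x,y)+c(x).
\end{equation}
Draw $x,y,y'$ as in the definition of $N$, and let $Z=|\ip{\lambda_t-\mu}{r(x,y)-r(x,y')}|$. Then $\E Z=N(\lambda_t-\mu)$ and $Z\le2Be_t\le\eta_\theta+W_1$. By \eqref{eq:key},
\begin{equation}\label{eq:Z}
\frac{Z}{\eta_\theta+\beta}\le\sum_{s\in\{t,t+1\}}\big(|\ell_s(x,y)|+|\ell_s(x,y')|\big).
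\end{equation}
The function $\omega(u)=u/(1+u)$ is increasing and subadditive on $[0,\infty)$. For real $u$, it satisfies $\omega(|u|)\le1-e^{-|u|}\le|e^u-1|$. Consequently
\[
\E\,\omega(|\ell_s(x,y)|)\le\E\,|e^{\ell_s(x,y)}-1|=\|\hat\pi_s-\pi^\star\|_1.
\]
Apply $\omega$ to \eqref{eq:Z} and take expectations:
\[
\frac{N(\lambda_t-\mu)}{2\eta_\theta+\beta+W_1}\le\E\,\frac{Z}{\eta_\theta+\beta+Z}
\le2\big(\|\hat\pi_t-\pi^\star\|_1+\|\hat\pi_{t+1}-\pi^\star\|_1\big).
\]
To bound the right side, use the triangle inequality along $\hat\pi_t,\pi_t,\hat\pi_{t+1},\pi^\star$, then \eqref{eq:pinsker}, then Cauchy--Schwarz:
\[
\|\hat\pi_t-\pi^\star\|_1+\|\hat\pi_{t+1}-\pi^\star\|_1
\le\sqrt{\frac{2n_t}{\eta_\theta}}+\sqrt{\frac{2m_{t+1}}{\eta_\theta}}+2\sqrt{2k_{t+1}}
\le\sqrt{\Big(\frac{16}{\eta_\theta}+\frac8\beta\Big)\delta_t}.
\]
Also $\ip{\lambda_t}{g^\star}\le\delta_t\le\sqrt{W_1\delta_t}$. Lemma~\ref{lem:hoffman} therefore gives
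\begin{equation}\label{eq:dual}
e_t\le\kappa A\sqrt{\delta_t},\qquad
A=\sqrt{W_1}+2(2\eta_\theta+\beta+W_1)\sqrt{16/\eta_\theta+8/\beta}.
\end{equation}

\subsection{Combining the two bounds}\label{sec:combine}

We have $\eta_\lambda d_{t+1}^2\le2\eta_\lambda e_t^2+2m_{t+1}$. Hence \eqref{eq:dual} implies
\begin{equation}\label{eq:M}
W_{t+1}\le\eta_\theta k_{t+1}+2\eta_\lambda e_t^2+\tfrac94m_{t+1}\le M\delta_t,\qquad
M=\frac{\eta_\theta}{\beta}+2\eta_\lambda\kappa^2A^2+9.
\end{equation}
In particular, $W_t\to0$.

Let $p_t$ be the projection of $\hat\lambda_t$ onto $\Lambda^\star$. By \eqref{eq:descent}, $\eta_\lambda\|\hat\lambda_s-p_t\|^2\le V_t(p_t)=W_t$ for all $s\ge t$. So $(\hat\lambda_s)$ is a Cauchy sequence. Its limit $\lambda^\star$ satisfies $\eta_\lambda\|\lambda^\star-p_t\|^2\le W_t$ for every $t$, and therefore lies in the closed set $\Lambda^\star$. Moreover, $\eta_\lambda\|\lambda^\star-\hat\lambda_t\|^2\le2W_t+2\eta_\lambda d_t^2$, so
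\[
V_t(\lambda^\star)\le3W_t+\eta_\lambda d_t^2\le4W_t.
\]
With \eqref{eq:M} and \eqref{eq:descent}, we get $V_{t+1}(\lambda^\star)\le4M\delta_t\le4M\big(V_t(\lambda^\star)-V_{t+1}(\lambda^\star)\big)$. That is,
\begin{equation}\label{eq:rho}
V_{t+1}(\lambda^\star)\le\rho\,V_t(\lambda^\star),\qquad \rho=\frac{4M}{4M+1}.
\end{equation}
Since $\min(\eta_\theta,\eta_\lambda)\,\Err_t\le V_t(\lambda^\star)$, this proves \eqref{eq:main}.

For $\eta_\theta=\eta_\lambda=3B$, the prefactor in \eqref{eq:main} is
\[
K(\pi^\star,\hat\pi_1)+\tfrac14K(\hat\pi_1,\pi_0)+\|\lambda^\star-\hat\lambda_1\|^2+\tfrac14\|\hat\lambda_1-\lambda_0\|^2.
\]
In $\Phi_1/\min(3B+\beta,\frac72B)$, the same four terms have coefficients at least $1$, $\frac47$, $1$ and $\frac{11}{21}$. This proves \eqref{eq:special}. \qed

\section{Proof of Proposition~\ref{prop:toy}}\label{app:toy}

Describe a policy by the number $u$ with $\pi(y)\propto e^{-uy}$, and a multiplier by $s=\varepsilon(1-\lambda)/\beta$. Then
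\[
g(\pi)=-\varepsilon\tanh u,\qquad K(\pi^\star,\pi)=\log\cosh u,\qquad S_\lambda(y)=1-\varepsilon-\beta sy.
\]
By \eqref{eq:closed} and $\lambda^+=[\hat\lambda-g(\pi')/(2\eta_\lambda)]_+$, the iteration \eqref{eq:opd} becomes
\begin{align*}
u_t&=(1-b)\hat u_t+bs_{t-1},& s_t&=\min\{\hat s_t-a\tanh u_{t-1},\ \varepsilon/\beta\},\\
\hat u_{t+1}&=(1-b)\hat u_t+bs_t,& \hat s_{t+1}&=\min\{\hat s_t-a\tanh u_t,\ \varepsilon/\beta\}.
\end{align*}
It starts from $\hat u_0=u_{-1}=0$ and $\hat s_0=s_{-1}=\varepsilon/\beta$.

\paragraph{Part (i).}
Note that $a\le b/4<\frac14$. We prove by induction that
\[
0<\hat s_t\le\varepsilon/\beta,\qquad \hat u_t,\ s_{t-1}\in[0,2\hat s_t],\qquad u_{t-1}\in[0,4\hat s_t].
\]
This holds at $t=0$. Suppose it holds at $t$. Since $0\le\tanh u\le u$ for $u\ge0$, the recursion gives, in order,
\begin{align*}
0&\le u_t\le2\hat s_t,& (1-4a)\hat s_t&\le s_t\le\hat s_t,\\
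(1-2a)\hat s_t&\le\hat s_{t+1}\le\hat s_t,& b(1-4a)\hat s_t&\le\hat u_{t+1}\le(2-b)\hat s_t.
\end{align*}
Now $2-b\le2(1-2a)$ and $\hat s_t\le2\hat s_{t+1}$, so the hypothesis holds at $t+1$. It follows that $1-\hat\lambda_t=\hat s_t/\hat s_0\ge(1-2a)^t$ and $\hat u_{t+1}\ge c(1-2a)^t$, as claimed.

\paragraph{Part (ii).}
Here $a<\frac1{300}$. If $a\le b/4$, part (i) gives $\Err_t\ge0.96^{2t}$, which suffices because $\log\cosh u\le u^2$.

Otherwise $a,b<\frac1{75}$. Put $Q_t=\max(|\hat u_t|,|\hat s_t|)$. Consider either update at time $t$, and suppose that its input prediction has both coordinates at most $2Q_t$ in absolute value. The update then moves each coordinate of $(\hat u_t,\hat s_t)$ by at most $\frac3{75}Q_t=0.04\,Q_t$; the truncation at $\varepsilon/\beta$ only shortens the move. Hence $\max(|u_{t-1}|,|s_{t-1}|)\le2Q_t$ implies
\[
\max(|u_t|,|s_t|)\le1.04\,Q_t,\qquad Q_{t+1}\ge0.96\,Q_t.
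\]
These give $\max(|u_t|,|s_t|)\le2Q_{t+1}$, so the hypothesis propagates from $t=0$. Thus $Q_t\ge0.96^t/20$, and
\[
\Err_t=\log\cosh\hat u_t+\hat s_t^{\,2}/\varepsilon^2\ge\log\cosh Q_t\ge\log\cosh(0.96^t/20).
\]
This completes the proof. \qed

\end{document}
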